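# Two Learnable Activations Suffice for Random Feature Models on Normalized Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The random feature model with learnable activation functions (RFLAF) of Ma, Yang and Yang trains one activation, localized to a bounded interval and shared by all features. We ask how many such activations should be trained. For normalized inputs and Gaussian-weighted weight decay, the answer is exactly two. With one activation, the objective can have $2^L$ local minima for arbitrarily large $L$, even at infinite width, and almost all of them are $L^{L/5}$ times worse than the optimum. With two activations, which amounts to using complex parameters, every second-order critical point at infinite width is a global minimizer, and no larger number of activations does better. This holds for every data distribution on the sphere and every smooth convex loss. For finite models built from radial basis functions or splines, it holds up to a factor $1+\eta$ once the width and the grid number exceed thresholds that are independent of the sample size and the dimension. Normalization is necessary: for inputs in the plane, $r+1$ compactly supported activations can beat $r$ by an arbitrarily large factor.

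## 1 INTRODUCTION

A random feature model freezes the first layer of a two-layer network, which makes training convex (Rahimi and Recht, 2008). Ma et al. (2024) make the activation trainable as well. Their model, RFLAF, is

$$\hat f(x)=\frac1M\sum_{m=1}^M\sum_{i=1}^N a_iB_i(w_m^\top x)\,v_m ,$$

where the $w_m$ are frozen Gaussian vectors and the $B_i$ are radial basis functions (RBFs) or splines on a bounded interval.

This flexibility costs convexity. Ma et al. observe that training is a rank-one matrix sensing problem, and their risk bounds concern its exact minimizer. One can restore convexity by replacing $a_iv_m$ with an arbitrary $N\times M$ matrix. That amounts to learning $N$ activations, each with its own output weights, and multiplies the parameter count by about $N$.

We therefore ask: *how many activations are needed before local search finds the optimum and further activations stop helping?* General results on low-rank factorization give numbers that grow with $N$ or with the sample size. We show that on normalized inputs the number is two. The second activation doubles the parameter count and needs no additional evaluations of the $B_i$. We prove the following.

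- **One activation is not enough.** Its landscape can have exponentially many bad local minima, which persist as the width and the grid number grow. Its global optimum can also be strictly worse than that of two activations (Section 3).
- **Two activations are enough.** At infinite width, every second-order critical point is optimal among models with any number of activations. An approximate version holds for finite models, uniformly over data sets and dimensions (Section 4).
- **Without normalization, no fixed number is enough**, already in dimension two (Section 5).

Section 2 sets up the model and identifies the structure behind these results. Proofs are in the appendices.

### 1.1 Related Work

**Learnable Activation Functions.** Ma et al. (2024, 2025) prove approximation and generalization bounds for RFLAF and do not analyze its landscape. In the proportional regime, Wang and Bento (2023) compute optimal fixed activations, and Adlam et al. (2019) show that a mixture of activations can beat a single one. If activations are unrestricted, one of them realizes any sum of activation kernels on the sphere (Daniely et al., 2016; Simon et al., 2022). Our question arises because RFLAF confines its basis functions to a bounded interval.

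**Low-rank Factorization.** For factorized nuclear-norm problems, rank-deficient local minima are global (Bach et al., 2008; Haeffele and Vidal, 2020). Other guarantees assume restricted isometry (Ge et al., 2017), or genericity and a rank of order $\sqrt n$ for $n$ constraints (Boumal et al., 2020). We need none of these conditions.

The closest result is due to Legat et al. (2023): fitting a univariate polynomial by a sum of two squares has no spurious second-order critical points. Blekherman et al. (2024) recast this in terms of syzygies and show that its analogue fails for most other varieties of minimal degree. For polynomials, our Lemma C.1 is the theorem of Legat et al. in that form, and we borrow the use of syzygy directions from these papers. What is new is that RFLAF has a univariate structure in every input dimension, and that the theorem extends to the infinite-dimensional spaces which arise.

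**Entire Functions.** The division property in Proposition 2.1 is classical for Sturm–Liouville transforms (de Branges, 1968). Corollary 4.2 and Proposition 3.2 are Hermite counterparts of the facts that compactly supported positive definite functions have complex convolution roots but may lack real even ones (Boas and Kac, 1945; Ehm et al., 2004). Step 1 of Lemma C.1 follows the pattern known for null spaces of Toeplitz matrices (Heinig and Rost, 1984).

## 2 PRELIMINARIES

### 2.1 Basics on Learnable Activations

Fix $\mathcal K=[-A,A]$, extend functions on $\mathcal K$ by zero, and let $Z\sim\mathcal N(0,1)$. An activation $\sigma_a$ is indexed by an element $a$ of one of two Hilbert spaces $\mathcal A$.

- **(S) Splines.** $\mathcal A=H_0^1(-A,A)$, $\sigma_a=a$ and $\|a\|^2=\mathbb E[a(Z)^2+a'(Z)^2]$. This space contains every Lipschitz activation supported in $\mathcal K$.
- **(R) RBFs.** Fix $h>0$, and put $B_c(t)=e^{-(t-c)^2/(2h^2)}$ and $s=\sqrt{1+h^2}$. Then $\mathcal A=L^2(\mathcal K)$, $\sigma_a=\int_{\mathcal K}a(c)B_c\,dc$ and $\|a\|^2=\mathbb E[a(sZ)^2]$.

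Statements apply to both spaces unless we say otherwise. In both, $\sigma_a(t)=\langle a,\phi(t)\rangle$ for a continuous map $\phi$ with $\|\phi(t)\|\le\kappa<\infty$. The *limit model* is

$$T(a,v)(x)=\mathbb E_{w\sim\mathcal N(0,I_d)}[\sigma_a(w^\top x)v(w)],\qquad \|v\|^2=\mathbb E[v(w)^2].$$

Let $\psi_k$ be the orthonormal Hermite polynomials. Put $g_k=\mathbb E[\phi(Z)\psi_k(Z)]$, so that $\hat a_k=\langle a,g_k\rangle$ is the $k$-th Hermite coefficient of $\sigma_a$. Bessel's inequality gives $\sum_k\|g_k\|^2\le\kappa^2$. For unit vectors $x,x'$, the standard Hermite expansion reads

$$K^\infty_{a,b}(x,x'):=\mathbb E_w[\sigma_a(w^\top x)\sigma_b(w^\top x')]=\sum_{k\ge0}\hat a_k\hat b_k\,(x^\top x')^k. \tag{1}$$

Because $\mathcal K$ is bounded, the coefficients $\hat a_k$ are rescaled samples of entire functions of the degree $k$. Write $\mathcal A^0$ and $\mathcal A^1$ for the even and odd elements of $\mathcal A$.

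**Proposition 2.1.** *There are real numbers $\omega_k>0$ and $\beta_k\neq0$, and for $\nu\in\{0,1\}$ an injective linear map $a\mapsto F_a$ from $\mathcal A^\nu$ to entire functions that are real on $\mathbb R$, with the following properties.*

*(a) $\|a\|^2=\sum_k\omega_k\hat a_k^2$ on $\mathcal A$. For $a\in\mathcal A^\nu$, we have $\hat a_k=\beta_kF_a(k)$ if $k\equiv\nu\pmod 2$, and $\hat a_k=0$ otherwise.*

*(b) $|F_a(z)|\le C\|a\|e^{A\sqrt{2|z|}}$, where $C$ depends only on $\mathcal A$.*

*(c) Let $\mathcal E^\nu$ be the complex span of these functions. If $F\in\mathcal E^\nu$ and $F(z_0)=0$, then $F(z)/(z-z_0)\in\mathcal E^\nu$.*

### 2.2 Finite-width Approximation

The *finite model* uses independent $w_1,\dots,w_M\sim\mathcal N(0,I_d)$ and a map $\phi_N$ with values in an $N$-dimensional subspace $\mathcal A_N$:

$$T(a,v)(x)=\frac1M\sum_{m=1}^M\langle a,\phi_N(w_m^\top x)\rangle v_m,\qquad\|v\|^2=\frac1M\sum_m v_m^2 .$$

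In case (S), $\mathcal A_N$ is spanned by the $N$ B-splines of a fixed positive degree supported on a uniform grid of $\mathcal K$. The map $\phi_N$ is the orthogonal projection of $\phi$.

In case (R), $\phi(t)(c)=B_c(t)/\gamma_s(c)$, where $\gamma_s$ is the density of $sZ$. Split $\mathcal K$ into $N$ equal cells $I_i\ni c_i$, and define $\phi_N$ by replacing $B_c$ with $B_{c_i}$ on $I_i$. Put $\pi_i=(\int_{I_i}\gamma_s^{-1})^{-1}$. The space $\mathcal A_N$ consists of the elements $a=\sum_ia_i\pi_i\mathbf 1_{I_i}/\gamma_s$, which have activation $\sum_ia_iB_{c_i}$ and squared norm $\sum_i\pi_ia_i^2$.

Both cases give the RFLAF of Section 1. After enlarging $\kappa$, we have $\|\phi_N\|\le\kappa$ for all $N$. Also $\phi_N\to\phi$ pointwise, so $\varrho_N:=\mathbb E\|\phi_N(Z)-\phi(Z)\|\to0$.

Let $K_{a,b}$ denote the kernel of the model at hand. It equals $K^\infty_{a,b}$ in the limit model and $\frac1M\sum_m\langle a,\phi_N(w_m^\top x)\rangle\langle b,\phi_N(w_m^\top x')\rangle$ in the finite one. For a distribution $\mathtt P$ of pairs $(x,y)$ with $\|x\|=1$, define

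$$\Delta=\sup_{\|a\|,\|b\|\le1}\|K_{a,b}-K^\infty_{a,b}\|_{L^2(\mathtt P\otimes\mathtt P)} .$$

**Lemma 2.2.** *With probability at least $1-\delta$, we have $\Delta\le\kappa^2\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt M+2\kappa\varrho_N$.*

### 2.3 Optimization Setup

A model with $r$ activations is $f=\sum_{j\le r}T(a_j,v_j)$, with the same random features in every term. For $\lambda>0$, its objective is

$$J_r(\boldsymbol a,\boldsymbol v)=\mathcal L(f)+\frac\lambda2\sum_{j=1}^r\big(\|a_j\|^2+\|v_j\|^2\big),\qquad\mathcal L(f)=\mathbb E_{\mathtt P}\,\ell(f(x),y).$$

The distribution $\mathtt P$ may be empirical or a population law. We assume that $\ell(\cdot,y)$ is nonnegative and $C^2$, with $0\le\ell''\le1$ and $\mathcal L(0)\le1$. After rescaling, this covers the squared and logistic losses.

The minimum $J_r^*$ is attained (Appendix A.3). A point is *second-order critical* if, along every line through it, the first derivative vanishes and the second is nonnegative. Every local minimizer is such a point.

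In the finite model, components of $a_j$ orthogonal to $\mathcal A_N$ only add to the penalty. We may therefore let $a_j$ range over $\mathcal A$ without changing the local minimizers or the second-order critical points.

## 3 RANDOM FEATURE MODELS WITH A SINGLE LEARNABLE ACTIVATION

Suppose that the target needs degree $k$ and has been fitted reasonably well. A descent path then cannot change the sign of $\hat a_k$, because it would lose that degree on the way. These signs matter: by Proposition 2.1(b), $F_a$ can change sign many times in a short interval only if it is very small there.

**Theorem 3.1.** *For every sufficiently large integer $L$, there are $\lambda>0$ and a finitely supported distribution on a unit sphere, with noiseless labels $\pm1$, such that the following holds for $\ell(t,y)=\frac12(t-y)^2$. In the limit model, and in every finite model with $\Delta\le\lambda^2$:*

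1. *$J_1$ has $2^L$ local minimizers that lie in different connected components of one sublevel set.*
2. *All but a fraction $e^{-L/10}$ of them have value at least $L^{L/5}J_1^*$.*
3. *One of them has $\|f-y\|_{L^2(\mathtt P)}\ge1/(512L)$, while every global minimizer has $\|f-y\|_{L^2(\mathtt P)}\le L^{-L/10}$.*

By Lemma 2.2, these minima persist with high probability for all large $M$ and $N$. A single activation can also lose when it is optimized perfectly.

**Proposition 3.2.** *In the limit model with squared loss, there are a finite data set on a unit sphere and $\lambda>0$ such that $J_2^*<J_1^*$.*

Appendix B proves both statements.

## 4 RANDOM FEATURE MODELS WITH TWO LEARNABLE ACTIVATIONS

A model with two activations is the real part of a single RFLAF with complex parameters $a_1-ia_2$ and $v_1+iv_2$. Its Hermite coefficients can move around zero, which removes the barriers of Section 3. Our main theorem says that no other obstruction remains.

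**Theorem 4.1.** *In the limit model, let $\mathtt P$ be any distribution with inputs on the unit sphere of $\mathbb R^d$, and let $\lambda>0$. Every second-order critical point of $J_2$ is a global minimizer, and $J_2^*=J_r^*$ for all $r\ge2$.*

The reason is as follows. By (1) and Proposition 2.1, once the output weights are optimized, the objective depends on each parity only through $\sum_jF_{a_j}^2$. This is a sum of squares in one variable, namely the degree.

**Corollary 4.2.** *In the limit model, every finite sum $\sum_jT(a_j,v_j)$ agrees on the unit sphere with a sum of two terms whose penalty is no larger.*

In particular, the two-activation functions on the sphere with penalty at most a given bound form a convex set. Ma et al. (2025) point to the nonconvexity of the one-activation class as an obstacle to sharper risk bounds.

Theorem 4.1 has a finite version that needs no overparametrization relative to the sample size.

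**Theorem 4.3.** *For all $\lambda,\eta>0$ there are $M_0,N_0$, depending only on $\mathcal A$, the basis family, $\lambda$ and $\eta$, with the following property. Take any $d$, any $\mathtt P$ with unit inputs, any loss as in Section 2.3, and $\delta\in(0,1)$. If $M\ge M_0\log(2/\delta)$ and $N\ge N_0$, then with probability at least $1-\delta$, every second-order critical point of $J_2$ in the finite model satisfies*

$$J_2(\boldsymbol a,\boldsymbol v)\le(1+\eta)\inf_{r\ge1}J_r^* .$$

The infimum is the optimum of the convex problem over all $N\times M$ coefficient matrices with the corresponding nuclear-norm penalty. The thresholds come from a compactness argument and are not explicit.

**Corollary 4.4.** *Suppose also that the sample is finite and the loss is real analytic. On the same event, gradient flow on $J_2$ from almost every initialization converges to a point that satisfies this bound.*

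Appendix C contains the proofs. It also shows that Theorems 3.1, 4.1 and 4.3 remain true if the balancing regularizer of Ma et al. (2024) is added.

## 5 THE NECESSITY OF NORMALIZED INPUTS

When the input norm varies, the activation is probed at many scales and (1) no longer applies. Each additional activation then enlarges the function class.

**Theorem 5.1.** *Consider the limit model in case (S) with $d=2$, and let $r\ge1$.*

1. *There are Lipschitz functions $\sigma_1,\dots,\sigma_{r+1}$ supported in $\mathcal K$ and Lipschitz functions $v_1,\dots,v_{r+1}$ such that $\sum_jT(\sigma_j,v_j)$ has no representation on $\mathbb R^2$ with $r$ activations.*
2. *For every $C>0$, there are a finite data set in $\mathbb R^2$ and $\lambda>0$ such that $J_r^*>CJ_{r+1}^*$ for the squared loss.*

After scaling, each summand in part 1 belongs to the target class $\mathcal F_{\mathcal K}$ of Ma et al. (2024). The proof is in Appendix D.

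## 6 CONCLUSION

On normalized inputs, a second learnable activation removes the bad local minima of RFLAF and attains the optimum over any number of activations. Added width cannot replace it, and without normalization no fixed number suffices. The analysis uses a symmetric interval, Gaussian-weighted quadratic penalties, and an RBF width that stays fixed as the grid is refined. It does not cover an $L_1$ penalty. Theorem 3.1 is a worst-case construction, and we report no experiments on how often such minima occur. Explicit thresholds in Theorem 4.3 remain open.

## References

- B. Adlam, J. Levinson, J. Pennington (2019). A random matrix perspective on mixtures of nonlinearities for deep learning. arXiv:1912.00827.
- F. Bach, J. Mairal, J. Ponce (2008). Convex sparse matrix factorizations. arXiv:0812.1869.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11.
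- G. Blekherman, R. Sinn, M. Velasco, S. Zhang (2024). Spurious local minima in nonconvex sum-of-squares optimization. arXiv:2411.02208.
- R. Boas, M. Kac (1945). Inequalities for Fourier transforms of positive functions. *Duke Math. J.* 12.
- N. Boumal, V. Voroninski, A. Bandeira (2020). Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73.
- A. Daniely, R. Frostig, Y. Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- L. de Branges (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.
- W. Ehm, T. Gneiting, D. Richards (2004). Convolution roots of radial positive definite functions with compact support. *Trans. AMS* 356.
- R. Ge, C. Jin, Y. Zheng (2017). No spurious local minima in nonconvex low rank problems. *ICML*.
- B. Haeffele, R. Vidal (2020). Structured low-rank matrix factorization. *IEEE TPAMI* 42.
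- G. Heinig, K. Rost (1984). *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser.
- B. Legat, C. Yuan, P. Parrilo (2023). Low-rank univariate sum of squares has no spurious local minima. *SIAM J. Optim.* 33.
- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Z. Ma, J. Yang, Y. Yang (2024). Learning expressive random feature models via parametrized activations. arXiv:2411.19468.
- Z. Ma, J. Yang, Y. Yang (2025). On the generalization properties of learning the random feature models with learnable activation functions. arXiv:2510.15327.
- A. Rahimi, B. Recht (2008). Weighted sums of random kitchen sinks. *NeurIPS*.
- J. Simon, S. Anand, M. DeWeese (2022). Reverse engineering the neural tangent kernel. *ICML*.
- J. Wang, J. Bento (2023). Optimal activation functions for the random features regression model. *ICLR*.

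## A TECHNICAL TOOLS

### A.1 Proof of Proposition 2.1

Set $s=1$ in case (S). In both cases put $\alpha(t)=a(st)$ and $\alpha_k=\mathbb E[\alpha(Z)\psi_k(Z)]$.

In case (S), $\hat a_k=\alpha_k$ and $\|a\|^2=\sum_k(1+k)\alpha_k^2$. In case (R), $\|a\|^2=\sum_k\alpha_k^2$, and

$$\mathbb E[B_c(Z)e^{uZ-u^2/2}]=\mathbb E[B_c(Z+u)]=\frac hs\,e^{-c^2/(2s^2)}\,e^{(c/s)(u/s)-(u/s)^2/2}.$$

Comparing powers of $u$ gives $\mathbb E[B_c(Z)\psi_k(Z)]=hs^{-k-1}e^{-c^2/(2s^2)}\psi_k(c/s)$. Hence $\hat a_k=\sqrt{2\pi}\,hs^{-k}\alpha_k$. This determines $\omega_k$ in both cases.

Let $\mathcal Du=-u''+tu'$, so that $\mathcal D\psi_k=k\psi_k$. The series

$$Y_\nu(t,z)=\sum_{j\ge0}\frac{t^{2j+\nu}}{(2j+\nu)!}\prod_{i=0}^{j-1}(2i+\nu-z) \tag{2}$$

is entire in $z$ and solves $\mathcal DY=zY$. For $a\in\mathcal A^\nu$, define $F_a(z)=\mathbb E[\alpha(Z)Y_\nu(Z,z)]$.

If $k\equiv\nu$, uniqueness for the differential equation gives $\psi_k=\psi_k^{(\nu)}(0)Y_\nu(\cdot,k)$. So (a) holds with $\beta_k=\psi_k^{(\nu)}(0)$ in case (S) and $\beta_k=\sqrt{2\pi}\,hs^{-k}\psi_k^{(\nu)}(0)$ in case (R). Injectivity follows from (a).

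The product in (2) has modulus at most $(2j+|z|)^j\le(4j)^j+(2|z|)^j$. Summing over $j$ for $|t|\le A$ gives (b).

For (c), let $F$ correspond to a complex-valued $\alpha$ of parity $\nu$. Let $u\in H^2_{\rm loc}(\mathbb R)$ be the solution of $(\mathcal D-z_0)u=\alpha$ that vanishes on $[A/s,\infty)$. With $\gamma$ the density of $Z$, we have $\mathcal Du=-(\gamma u')'/\gamma$. Integrating by parts on $[0,\infty)$ against $Y=Y_\nu(\cdot,z_0)$ gives

$$0=\tfrac12F(z_0)=\gamma(0)\big(u'(0)Y(0)-u(0)Y'(0)\big).$$

Thus $u'(0)=0$ if $\nu=0$, and $u(0)=0$ if $\nu=1$. It follows that $u(t)$ and $(-1)^\nu u(-t)$ solve the same initial value problem and coincide. So $u$ is a $C^1$ function of parity $\nu$ supported in $[-A/s,A/s]$. A second integration by parts gives $F(z)=(z-z_0)\mathbb E[u(Z)Y_\nu(Z,z)]$. ∎

### A.2 Proof of Lemma 2.2

The functions $(x,x')\mapsto\phi_N(w_m^\top x)\otimes\phi_N(w_m^\top x')$ are i.i.d. elements of the Hilbert space $L^2(\mathtt P\otimes\mathtt P;\mathcal A\otimes\mathcal A)$, of norm at most $\kappa^2$. The distance from their average to their mean has expectation at most $\kappa^2/\sqrt M$. Changing one $w_m$ changes this distance by at most $2\kappa^2/M$, so McDiarmid's inequality gives the first term. Replacing $\phi_N$ by $\phi$ moves the mean by at most $2\kappa\varrho_N$. Pairing with $a\otimes b$ finishes the proof. ∎

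### A.3 Weak Limits

Suppose $a_n\rightharpoonup a$ and $v_n\rightharpoonup v$. The activations converge boundedly and pointwise, hence in $L^2$ over $w$. Therefore $T(a_n,v_n)(x)\to T(a,v)(x)$ for every $x$. Fatou's lemma and weak lower semicontinuity of the penalty show that $J_r^*$ is attained.

In the next lemma, $w$ is an infinite Gaussian sequence. Coordinates that no input uses can be averaged out of $v$ without increasing its norm, so each finite data set gives a problem in finite dimension.

**Lemma A.1.** *Let $x_1,x_2,\dots$ be finitely supported vectors with real labels $y_i$. In the limit model, let $\Omega_r\in[0,\infty]$ be the infimum of $\frac12\sum_{j\le r}(\|a_j\|^2+\|v_j\|^2)$ over models that fit all labels exactly. Let $J^*_{r,n}$ be the optimum for the first $n$ pairs, with squared loss and $\lambda=n^{-2}$. Then $n^2J^*_{r,n}\to\Omega_r$, and $\Omega_r$ is attained when finite.*

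*Proof.* Clearly $n^2J^*_{r,n}\le\Omega_r$. If the lower limit is finite, take a subsequence that realizes it and along which the minimizers converge weakly. For each $i$, $(f_n(x_i)-y_i)^2\le2nJ_{r,n}^*\to0$. So the weak limit fits every label, at a cost no greater than the lower limit. ∎

### A.4 Parities Isolate Hermite Coefficients

**Lemma A.2.** *Let $k\ge0$ and $e_k(w)=w_1\cdots w_k$, with $e_0=1$. In the limit model, $T(a,e_k)(x)=\sqrt{k!}\,\hat a_k\,x_1\cdots x_k$ for every unit vector $x$.*

*Now let $D\ge\max\{k,1\}$, and let $x$ be uniform on $\{\pm D^{-1/2}\}^D$, padded with zeros. Put $\chi=\operatorname{sign}(x_1\cdots x_k)$ and $\theta=k!/D^k$. Then*

$$\big|\theta^{-1/2}\,\mathbb E_x[\chi\,T(a,v)]-\hat a_k\langle v,e_k\rangle\big|\le C_kD^{-1/2}\|a\|\|v\|, \tag{3}$$

*where $C_k$ depends only on $k$ and $\kappa$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[\psi_l(w^\top x)e_k(w)]=x_1\cdots x_k\,\mathbb E[\psi_l^{(k)}(Z)]$. The last expectation is $\sqrt{k!}$ if $l=k$ and zero otherwise. This proves the first claim.

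Put $U(w)=\mathbb E_x[\chi\,\sigma_a(w^\top x)]$, so that $\langle U,e_k\rangle=\sqrt\theta\,\hat a_k$. By (1), $\|U\|^2=\sum_l\rho_l\hat a_l^2$ with $\rho_l=\mathbb E[\zeta_1\cdots\zeta_k\,\bar\zeta^{\,l}]$, where $\bar\zeta$ is the mean of independent uniform signs $\zeta_1,\dots,\zeta_D$.

Expanding the power shows that $\rho_l$ is a probability. It is the chance that, in $l$ uniform draws from $\{1,\dots,D\}$, the values drawn an odd number of times are exactly $1,\dots,k$. Hence $\rho_k=\theta$, and $\rho_l=0$ for $l<k$ and for $l=k+1$.

For $k+2\le l\le2k+2$, at most $(l-k)/2$ other values occur, so $\rho_l=O_k(D^{-(l+k)/2})=O_k(D^{-k-1})$. For larger $l$, we have $\rho_l\le\mathbb E[\bar\zeta^{\,2k+2}]=O_k(D^{-k-1})$. Therefore

$$\|U-\sqrt\theta\,\hat a_ke_k\|^2=\sum_{l>k}\rho_l\hat a_l^2=O_k(D^{-k-1})\,\kappa^2\|a\|^2 .$$

Pairing with $v$ gives (3). ∎

## B DEFERRED PROOFS IN SECTION 3

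### B.1 Proof of Theorem 3.1

Here $C$ denotes constants that depend only on $\mathcal A$.

**Step 1. The cost of a sign pattern.** Let $I=\{2,4,\dots,2L\}$. For $\varepsilon\in\{\pm1\}^I$ define

$$\mathcal C_\varepsilon=\{a:\varepsilon_k\hat a_k>0\text{ for all }k\in I\},\qquad\Gamma(a)=\|a\|\Big(\sum_{k\in I}\hat a_k^{-2}\Big)^{1/2},\qquad\Gamma_\varepsilon=\inf_{\mathcal C_\varepsilon}\Gamma .$$

The functionals $a\mapsto\hat a_k$ are linearly independent, because a nonzero polynomial cannot vanish on an interval. So each chamber $\mathcal C_\varepsilon$ is nonempty, and $0<\Gamma_\varepsilon<\infty$. Write $\Gamma_{\min}$ and $\Gamma_{\max}$ for the extreme values. We claim that

$$\Gamma_{\min}\le C^L,\qquad\Gamma_\varepsilon\ge C^{-L}L^{L/4}\ \text{ for all but a fraction }e^{-L/10}\text{ of the }\varepsilon. \tag{4}$$

For the first bound, take $\alpha(t)=(1-\sqrt{2L}\,|t|)_+$, which is admissible for large $L$. On its support, (2) gives $|Y_0(t,k)-1|\le\cosh1-1<0.6$ for $k\in I$. Hence $F_a(k)\ge1/(C\sqrt L)$. Also $\|a\|\le C\sqrt L$. Finally, $\psi_{2j}(0)^2=\binom{2j}j4^{-j}\ge1/(2j+1)$ gives $|\beta_k|\ge C^{-L}$. Thus $\Gamma(a)\le C^L$.

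For uniform $\varepsilon$, the number of sign changes in $(\varepsilon_k\beta_k)_{k\in I}$ is binomial with parameters $L-1$ and $1/2$. By Hoeffding's inequality, for large $L$ it is at least $L/4$ except with probability at most $e^{-L/10}$.

Take such an $\varepsilon$ and $a\in\mathcal C_\varepsilon$. Passing to the even part does not increase $\Gamma$, so assume that $a$ is even. Then $F_a$ has at least $L/4$ zeros in $(2,2L)$. Jensen's formula on the disc $|z-2|\le2L^2$ and Proposition 2.1(b) give $|F_a(2)|\le L^{-L/4}C^L\|a\|$. Since $\Gamma(a)\ge\|a\|/|\hat a_2|$, claim (4) follows.

**Step 2. The data.** Fix $L$ and let $\theta>0$ be small. Put $D_k=\lfloor(k!/\theta)^{1/k}\rfloor$, so that $\theta_k:=k!/D_k^k\in[\theta,2\theta]$. Split the coordinates into disjoint blocks of sizes $D_k$, $k\in I$.

To draw $(x,y)$, choose $k\in I$ uniformly, take $x$ uniform on the cube of Lemma A.2 in block $k$, and let $y$ be its parity $\chi$ of degree $k$. Let $e_k$ be the corresponding monomial in block $k$. Set

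$$\lambda=\frac{\sqrt\theta}{64L\,\Gamma_{\max}},\qquad t_\varepsilon=\frac{\lambda\Gamma_\varepsilon}{\sqrt\theta}=\frac{\Gamma_\varepsilon}{64L\,\Gamma_{\max}} .$$

Let $\Phi^\infty(a)=\min_vJ_1(a,v)$ in the limit model. For $a\in\mathcal C_\varepsilon$, the choice $v=\sum_ke_k/(\sqrt{\theta_k}\,\hat a_k)$ fits all labels, and $\|a\|\|v\|\le\Gamma(a)/\sqrt\theta$. Rescaling $(a,v)$ to $(ta,v/t)$ with equal norms gives

$$\inf_{\mathcal C_\varepsilon}\Phi^\infty\le t_\varepsilon. \tag{5}$$

Conversely, suppose that $J_1(a,v)\le1/(8L)$ in the limit model. On each block the mean squared error is at most $1/4$, so $\mathbb E[yf\mid k]\ge1/2$. Moreover,

$$\sqrt{\theta_k}\,\|a\|\|v\|\le\sqrt{2\theta}\,J_1(a,v)/\lambda\le12\,\Gamma_{\max},$$

and this bound does not depend on $\theta$. Fix $\theta$ so small that $12\,\Gamma_{\max}C_kD_k^{-1/2}\le\frac12-\frac{\sqrt2}4$ for all $k\in I$. Then (3) gives $\hat a_k\langle v,e_k\rangle\ge1/(4\sqrt\theta)$.

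So $a$ lies in a chamber. By Bessel's inequality, $J_1(a,v)\ge\lambda\|a\|\|v\|\ge\lambda\Gamma(a)/(4\sqrt\theta)$. We have shown that

$$\Phi^\infty(a)\le\frac1{8L}\quad\Longrightarrow\quad a\in\mathcal C_\varepsilon\text{ for some }\varepsilon,\text{ and }\Phi^\infty(a)\ge\frac{t_\varepsilon}4. \tag{6}$$

**Step 3. The local minimizers.** Let $\Phi(a)=\min_vJ_1(a,v)$ in the model at hand, and let $\mathsf K_a\succeq0$ be the integral operator on $L^2(\mathtt P)$ with kernel $K_{a,a}$. The ridge regression formula gives

$$\Phi(a)=\tfrac\lambda2\|a\|^2+\tfrac\lambda2\langle y,(\mathsf K_a+\lambda)^{-1}y\rangle .$$

By the resolvent identity and $\Delta\le\lambda^2$,

$$|\Phi(a)-\Phi^\infty(a)|\le\frac{\Delta\|a\|^2}{2\lambda}\le\frac\lambda2\|a\|^2\le\min\{\Phi(a),\Phi^\infty(a)\}.$$

Hence $\Phi$ and $\Phi^\infty$ agree within a factor of two.

The set $\Sigma=\{\Phi\le1/(16L)\}$ is weakly compact by Appendix A.3. By (6), it avoids the hyperplanes $\hat a_k=0$ for $k\in I$, so each $\Sigma\cap\mathcal C_\varepsilon$ is weakly compact. Each is nonempty by (5). Therefore $\Phi$ attains its minimum over the open set $\mathcal C_\varepsilon$, with a value in $[t_\varepsilon/8,\,2t_\varepsilon]$.

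Together with the optimal $v$, this point is a local minimizer of $J_1$. Different chambers give different components of $\{J_1\le1/(16L)\}$, which proves part 1. The ratio of the value to $J_1^*$ is at least $\Gamma_\varepsilon/(16\Gamma_{\min})$, so (4) gives part 2.

At a critical point, differentiating along the rescalings of $a$ and of $v$ gives $\lambda\|a\|^2=\lambda\|v\|^2=\langle y-f,f\rangle$. Thus

$$J_1=\langle y-f,y\rangle-\tfrac12\|y-f\|^2\le\|y-f\| .$$

In the chamber with $\Gamma_\varepsilon=\Gamma_{\max}$, this gives $\|y-f\|\ge1/(512L)$. Part 2 gives $J_1^*\le L^{-L/5}/(32L)$, and a global minimizer has $\|y-f\|^2\le2J_1^*$. This proves part 3. ∎

### B.2 Proof of Proposition 3.2

Take a nonzero even $\alpha\in C_c^\infty(-A/s,A/s)$. Let $a_1$ and $a_2$ correspond to $\alpha$ and $\mathcal D\alpha$, so that $F_{a_2}(z)=zF_{a_1}(z)$. Put

$$q_k=\hat a_{1,k}^2+\hat a_{2,k}^2,\qquad v_j=\sum_k\sqrt{\omega_k}\,\hat a_{j,k}\,e_k .$$

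Then $\|v_j\|=\|a_j\|$. As inputs take all points of all cubes $\{\pm D^{-1/2}\}^D$, labelled by $T(a_1,v_1)+T(a_2,v_2)$. Scale $\alpha$ so that the labels lie in $[-1,1]$. In the notation of Lemma A.1, $\Omega_2\le\sum_k\omega_kq_k$.

Suppose that $T(a,v)$ fits these labels. Letting $D\to\infty$ in (3) gives $\hat a_k\langle v,e_k\rangle=\sqrt{\omega_k}\,q_k$ for all $k$. Therefore

$$\tfrac12(\|a\|^2+\|v\|^2)\ge\tfrac12\sum_k\big(\omega_k\hat a_k^2+\langle v,e_k\rangle^2\big)\ge\sum_k\omega_kq_k .$$

Equality forces $\hat a_k^2=q_k$ for all $k$. In that case $a$ is even, and $F_a^2-(1+z^2)F_{a_1}^2$ vanishes at $0,2,4,\dots$.

By Proposition 2.1(b) and Jensen's formula, a nonzero function of this growth has only $O(\sqrt R)$ zeros in $|z|\le R$. Hence $F_a^2=(1+z^2)F_{a_1}^2$. This is impossible, since the right side has a zero of odd order at $i$.

As $\Omega_1$ is attained when finite, we get $\Omega_1>\Omega_2$. Lemma A.1 now supplies the finite data set. ∎

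## C DEFERRED PROOFS IN SECTION 4

### C.1 A Positivity Lemma

For a bounded real sequence $c$, let $S_c=\mathrm{Id}-\sum_kc_k\,g_k\otimes g_k$. The sum converges in operator norm, so it is compact and $\ker S_c$ is finite-dimensional. For $\boldsymbol a,\boldsymbol b\in\mathcal A\times\mathcal A$, put

$$W_{\boldsymbol a}(\boldsymbol b)=\sum_k\big|\hat a_{1,k}\hat b_{1,k}+\hat a_{2,k}\hat b_{2,k}\big| .$$

**Lemma C.1.** *Let $a_1,a_2\in\ker S_c$ and $Q(\boldsymbol b)=\sum_{j}\langle S_cb_j,b_j\rangle$. Suppose that for some $\Lambda\ge0$ we have $Q(\boldsymbol b)+\Lambda W_{\boldsymbol a}(\boldsymbol b)^2\ge0$ for all $\boldsymbol b$. Then $S_c\succeq0$.*

*Proof.* The operator $S_c$ preserves $\mathcal A^0$ and $\mathcal A^1$, so we fix a parity $\nu$. Identify $\mathcal A^\nu$ with the *real* elements of $\mathcal E=\mathcal E^\nu$, meaning those with $F=F^*$, where $F^*(z)=\overline{F(\bar z)}$. By Proposition 2.1(a), the complex bilinear extension of $\langle S_c\cdot,\cdot\rangle$ is

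$$[F,G]=\sum_{k\equiv\nu}\tau_kF(k)G(k),\qquad\tau_k=(\omega_k-c_k)\beta_k^2 .$$

The series converges absolutely and depends only on the product $FG$. The null space $\mathcal E_0$ of this form is finite-dimensional and spanned by real elements. It contains the parity-$\nu$ parts $u_1,u_2$ of $a_1,a_2$.

Call a real pair $\boldsymbol b\in\mathcal E\times\mathcal E$ a *syzygy* if $u_1b_1+u_2b_2=0$. A syzygy has $W_{\boldsymbol a}(\boldsymbol b)=0$, and so

$$Q(\boldsymbol b)\ge0,\quad\text{with equality only if }b_1,b_2\in\mathcal E_0. \tag{7}$$

To see the second assertion, apply the hypothesis to $t\boldsymbol b+\boldsymbol b'$. If $Q(\boldsymbol b)=0$, the result is a nonnegative affine function of $t$, so its slope $2\sum_j[b_j,b_j']$ vanishes for every $\boldsymbol b'$.

If $u_1=u_2=0$, every pair is a syzygy and we are done. Assume otherwise.

**Step 1. The null space consists of polynomial multiples of one function.** Choose $z_0\in\mathbb R$ and $U\in\mathcal E_0$ with $U(z_0)=1$. Let $F\in\mathcal E_0$ vanish at $z_0$. For $G\in\mathcal E$, put $G_0=G-G(z_0)U$. By Proposition 2.1(c),

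$$\Big[\frac F{z-z_0},G\Big]=\Big[\frac F{z-z_0},G_0\Big]=\Big[F,\frac{G_0}{z-z_0}\Big]=0 .$$

Hence $F/(z-z_0)\in\mathcal E_0$.

Let $\dim\mathcal E_0=m+1$. Some nonzero real $F\in\mathcal E_0$ vanishes to order at least $m$ at $z_0$. The $m+1$ functions $F/(z-z_0)^j$, $0\le j\le m$, lie in $\mathcal E_0$ and are linearly independent. With $F_0=F/(z-z_0)^m$, we obtain

$$\mathcal E_0=\{F_0\,q:\ q\text{ a polynomial},\ \deg q\le m\}.$$

**Step 2. All zeros of $F_0$ are real.** Suppose that $F_0(z_1)=0$ with $z_1\notin\mathbb R$. Let $l\ge1$ be the smaller of the orders of $u_1$ and $u_2$ at $z_1$. Their orders at $\bar z_1$ are the same. Put

$$R_1=(z-z_1)^{-l}+(z-\bar z_1)^{-l},\qquad R_2=i(z-z_1)^{-l}-i(z-\bar z_1)^{-l}.$$

By Proposition 2.1(c), $\boldsymbol b^{(1)}=(u_2R_1,-u_1R_1)$ and $\boldsymbol b^{(2)}=(u_2R_2,-u_1R_2)$ are syzygies. Since $R_1^2+R_2^2=4(z-z_1)^{-l}(z-\bar z_1)^{-l}$,

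$$Q(\boldsymbol b^{(1)})+Q(\boldsymbol b^{(2)})=4\sum_{j=1}^2\Big[u_j,\frac{u_j}{(z-z_1)^l(z-\bar z_1)^l}\Big]=0 .$$

By (7), both terms vanish and $u_1R_1,u_2R_1\in\mathcal E_0$. One of these two functions is nonzero at $z_1$, which contradicts Step 1.

**Step 3. Positivity.** By Step 1, $u_j=F_0q_0p_j$ for real polynomials $q_0,p_1,p_2$, with $p_1$ and $p_2$ coprime. The polynomial $p=p_1+ip_2$ has no real zeros, and its degree is $n=\max_j\deg p_j\le m$.

Let $F\in\mathcal E$ be real. By Step 2, $F_0$ does not vanish at the zeros of $p$. Hermite interpolation therefore gives a polynomial $q$ of degree less than $n$ (zero if $n=0$) and an entire function $G$ such that

$$F=F_0q+pG .$$

Here $F_0q\in\mathcal E_0$ and $pG\in\mathcal E$. Dividing $pG$ successively by the linear factors of $p$ shows that $\tilde pG\in\mathcal E$ for every polynomial $\tilde p$ of degree at most $n$.

Write $G=G_1+iG_2$ with $G_1,G_2$ real. The functions $p_jG_1$ and $p_jG_2$ are the real and imaginary parts of $p_jG$, so they lie in $\mathcal E$. Each pair $(p_2G_l,-p_1G_l)$ is a syzygy. Using $F=F^*$ and (7),

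$$[F,F]=[pG,p^*G^*]=\sum_{k\equiv\nu}\tau_k\,(p_1^2+p_2^2)(k)\,(G_1^2+G_2^2)(k)=\sum_{l=1}^2Q(p_2G_l,-p_1G_l)\ge0 .\qquad∎$$

### C.2 Optimality Conditions

Consider a second-order critical point of $J_2$ in either model. Let $\xi=\ell'(f(x),y)$, and let $(x',\xi')$ be an independent copy of $(x,\xi)$. Define a bounded operator $\mathcal G$ by

$$\lambda\langle\mathcal Gb,u\rangle=-\mathbb E[\xi\,T(b,u)(x)] .$$

**First order.** The first-order conditions are $v_j=\mathcal Ga_j$ and $a_j=\mathcal G^*v_j$. Hence $a_j\in\ker\tilde S$, where $\tilde S=\mathrm{Id}-\mathcal G^*\mathcal G$. They also give $\|a_j\|^2=\|v_j\|^2=\langle\mathcal Ga_j,v_j\rangle$, so the penalty equals $-\mathbb E[\xi f]$.

For any competitor $f'=\sum_{j\le r}T(a_j',v_j')$, convexity gives $\mathcal L(f')\ge\mathcal L(f)+\mathbb E[\xi(f'-f)]$. Therefore

$$J_2(\boldsymbol a,\boldsymbol v)\le\mathcal L(f')+\lambda\sum_j\langle\mathcal Ga_j',v_j'\rangle\le\max\{1,\|\mathcal G\|\}\,J_r(\boldsymbol a',\boldsymbol v'). \tag{8}$$

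The first inequality with the zero competitor gives $J_2(\boldsymbol a,\boldsymbol v)\le1$. A nonnegative function with $\ell''\le1$ satisfies $(\ell')^2\le2\ell$. Thus $\mathbb E\xi^2\le2$ and $\sum_j\|a_j\|^2\le1/\lambda$.

We have $\langle\mathcal Ga,\mathcal Gb\rangle=\lambda^{-2}\mathbb E[\xi\xi'K_{a,b}(x,x')]$. Put $c_k=\lambda^{-2}\mathbb E[\xi\xi'(x^\top x')^k]$. By (1) and Cauchy–Schwarz,

$$|c_k|\le2\lambda^{-2},\qquad\|\tilde S-S_c\|\le2\Delta\lambda^{-2}. \tag{9}$$

**Second order.** The second derivative of $J_2$ in the direction $(b_j,\mathcal Gb_j)_{j=1,2}$ equals $\lambda\sum_j\langle\tilde Sb_j,b_j\rangle+\mathbb E[\ell''\dot f^2]$, where

$$\dot f(x)=\sum_j\big(T(b_j,\mathcal Ga_j)+T(a_j,\mathcal Gb_j)\big)(x)=-\frac1\lambda\,\mathbb E_{x',\xi'}\Big[\xi'\sum_j(K_{b_j,a_j}+K_{a_j,b_j})(x,x')\Big].$$

By (1), $|\sum_jK^\infty_{a_j,b_j}|\le W_{\boldsymbol a}(\boldsymbol b)$ on the sphere. Using $\ell''\le1$ and Cauchy–Schwarz, we conclude that for all $\boldsymbol b$,

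$$\sum_j\langle\tilde Sb_j,b_j\rangle+\frac8{\lambda^3}\Big(W_{\boldsymbol a}(\boldsymbol b)+\Delta\sum_j\|a_j\|\|b_j\|\Big)^2\ge0. \tag{10}$$

### C.3 Proof of Theorem 4.1 and Corollary 4.2

In the limit model, $\Delta=0$ and $\tilde S=S_c$. Inequality (10) and Lemma C.1 give $\|\mathcal G\|\le1$. By (8), the value at the critical point is at most $J_r^*$ for every $r$.

Applying this to a global minimizer of $J_2$ gives $J_2^*\le J_r^*$. For $r\ge2$, padding with zeros gives the reverse inequality.

For the corollary, scale the given sum so that it is bounded by one, and use it to label a dense sequence on the sphere. Lemma A.1 and the theorem give $\Omega_2=\Omega_r$, and $\Omega_2$ is attained. The functions involved are continuous, so they agree on the whole sphere. ∎

### C.4 Proof of Theorem 4.3 and Corollary 4.4

By (8) and Lemma 2.2, it suffices to find $\Delta_0>0$, depending only on $\mathcal A,\lambda,\eta$, such that $\Delta\le\Delta_0$ implies $\|\mathcal G\|\le1+\eta$.

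Suppose that no such $\Delta_0$ exists. Then there is a sequence of problems and second-order critical points with $\Delta_n\to0$ and $\|\mathcal G_n\|>1+\eta$. The dimensions, distributions and losses may vary with $n$, but all the operators $\tilde S_n$ act on the same space $\mathcal A$.

By (9), along a subsequence $c^{(n)}_k\to c_k$ for every $k$, with $c$ bounded. Since $\sum_k\|g_k\|^2<\infty$, dominated convergence and (9) give $\tilde S_n\to S_c$ in operator norm.

The vectors $a_j^{(n)}$ are bounded and lie in $\ker\tilde S_n$, so

$$a_j^{(n)}=(\mathrm{Id}-S_c)\,a_j^{(n)}+o(1).$$

As $\mathrm{Id}-S_c$ is compact, a further subsequence converges in norm to some $a_j\in\ker S_c$.

The quantity $W_{\boldsymbol a}(\boldsymbol b)$ is continuous in $\boldsymbol a$, because $\sum_k|\hat a_k\hat b_k|\le\kappa^2\|a\|\|b\|$. So (10) passes to the limit for each fixed $\boldsymbol b$, and Lemma C.1 gives $S_c\succeq0$. But the bottom of the spectrum of $\tilde S_n$ lies below $1-(1+\eta)^2<0$ for every $n$. This contradicts norm convergence and proves the theorem.

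For the corollary, $J_2$ is a coercive real analytic function of finitely many variables. Every bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^2$ function whose gradient flow exists for all positive times, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set (Bah et al., 2022). So almost every trajectory converges to a second-order critical point. ∎

**The balancing regularizer.** Add $\lambda_1\mathcal B^2$ to the objective, where $\lambda_1\ge0$ and $\mathcal B=\sum_j(\|a_j\|^2-\|v_j\|^2)$. Differentiating along $(e^t\boldsymbol a,e^{-t}\boldsymbol v)$ shows that $\mathcal B=0$ at every critical point, with or without this term. Hence the critical points and their values are unchanged, and the local minimizers of Theorem 3.1 remain local minimizers.

Along $(b_j,\mathcal Gb_j)$, the derivative of $\mathcal B$ is $2\sum_j\langle a_j-\mathcal G^*v_j,b_j\rangle=0$. So (10) is unchanged, and Theorems 4.1 and 4.3 still hold.

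## D DEFERRED PROOFS IN SECTION 5

### D.1 Proof of Theorem 5.1

**Step 1. A Mellin factorization.** For $0<z<1$ and $j\ge1$, polar coordinates give

$$\int_{\mathbb R^2}T(a,v)(x)\,|x|^{z-2}\cos(2j\arg x)\,dx=\tilde a(z)\,\Theta_j(z)\,V_j[v](z), \tag{11}$$

where

$$\tilde a(z)=\frac12\int_{\mathbb R}a(t)|t|^{z-1}dt,\qquad\Theta_j(z)=\int_0^{2\pi}\frac{\cos2j\vartheta}{|\cos\vartheta|^{z}}\,d\vartheta,\qquad V_j[v](z)=\mathbb E\big[v(w)|w|^{-z}\cos(2j\arg w)\big].$$

Fubini's theorem applies because $a$ is bounded with compact support and $\mathbb E|w|^{-2z}<\infty$. The odd part of $a$ contributes nothing, by the symmetry $x\mapsto-x$.

For $v\in L^2$, the function $V_j[v]$ is holomorphic on $\operatorname{Re}z<1$. Also $(-1)^j\Theta_j(z)\to\infty$ as $z\uparrow1$, so $\Theta_1,\dots,\Theta_{r+1}$ have no zeros on some interval $(z_0,1)$.

**Step 2. The target.** For $1\le j\le r+1$, let

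$$\sigma_j(t)=(|t|/A)^{j+1}\log^{3/2}(A/|t|)\,\mathbf 1_{\{0<|t|\le A\}},\qquad v_j(w)=|w|\cos(2j\arg w).$$

These functions are Lipschitz. Direct integration gives

$$\tilde\sigma_j(z)=\tfrac{3\sqrt\pi}4A^z(z+j+1)^{-5/2},\qquad V_j[v_l](z)=\tfrac12\,\mathbf 1_{\{j=l\}}\,\mathbb E|w|^{1-z}.$$

Suppose that $\sum_{j\le r+1}T(\sigma_j,v_j)=\sum_{i\le r}T(a_i,u_i)$ on $\mathbb R^2$. By (11), for $z\in(z_0,1)$ and every $j$,

$$\tfrac12\,\mathbb E|w|^{1-z}\;\tilde\sigma_j(z)=\sum_{i\le r}\tilde a_i(z)\,V_j[u_i](z). \tag{12}$$

**Step 3. The contradiction.** The holomorphic functions on $\operatorname{Re}z<1$ form an integral domain. Hence the $r\times(r+1)$ matrix $(V_j[u_i])_{i,j}$ has a nonzero holomorphic null vector $(m_1,\dots,m_{r+1})$. Multiplying (12) by $m_j$ and summing over $j$ gives

$$\sum_jm_j(z)\,(z+j+1)^{-5/2}=0 .$$

By analytic continuation, this identity holds on $\{\operatorname{Re}z<1,\ \operatorname{Im}z>0\}$.

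Fix $j$. Every term other than the $j$-th extends holomorphically to a disc around $-j-1$, so the $j$-th does too. If $m_j\not\equiv0$, the square of that term, $m_j^2\,(z+j+1)^{-5}$, has odd order at $-j-1$. This is impossible for the square of a holomorphic function. So every $m_j$ vanishes, a contradiction. This proves part 1.

For part 2, scale the target so that it is bounded by one, and use it to label a dense sequence in $\mathbb R^2$. By continuity and part 1, $\Omega_r=\infty$, whereas $\Omega_{r+1}<\infty$. Lemma A.1 gives $J^*_{r,n}>CJ^*_{r+1,n}$ for all large $n$. ∎
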